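\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PM}{\Phi_{MF}}
\newcommand{\PB}{\Phi_{Bethe}}
\newcommand{\PD}{\Phi^*_{Bethe}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Convergence of Belief Propagation to Global Optima: \\ A Short Proof and the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a graph with cycles, belief propagation (BP) may fail to converge, or may settle at a poor fixed point. Koehler proved that neither happens in a ferromagnetic Ising model when all messages start at one: with $n$ vertices, $m$ edges and interaction matrix $J$, the estimate after $t$ rounds is within $\sqrt{8mn(1+\|J\|_\infty)/t}$ of the global optimum of the Bethe free energy. We give a short, elementary proof of this theorem, by integrating the gradient of the BP estimate along three line segments. The proof gives the stronger bound $n/(2(t+1))$, which does not depend on the degrees or the interactions and is sharp up to a factor of $\log 2$. The same method proves the companion theorem on the mean-field iteration.
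\end{abstract}

\section{Introduction}

An Ising model describes binary random variables that interact in pairs along the edges of a graph. For a simple graph with $n$ vertices and $m$ edges, it is the distribution
\[
\Pr(X=x)=\frac1Z\exp\Big(\frac12x^TJx+h\cdot x\Big),\qquad x\in\{\pm1\}^n,
\]
where $J$ is a symmetric matrix supported on the edges and $h\in\mathbb R^n$ is the external field. Many inference tasks reduce to computing the free energy $\log Z$. Variational methods replace $\log Z$ by the maximum of a more tractable functional, and look for that maximum with a local iteration such as belief propagation \cite{Pearl,MM}.

These functionals are usually not concave, so there is no general reason for a local iteration to find their maximum. Koehler \cite{Koehler} showed that in ferromagnetic models BP does find it, quickly and on every graph. The purpose of this paper is to give a simpler proof of that result.

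\subsection{Background: Two approximations and their iterations}

We write $\partial i$ for the set of neighbors of $i$, $H$ for entropy, and $\theta_{ij}:=\tanh J_{ij}$. Inequalities, absolute values and scalar functions apply to vectors coordinate by coordinate. The norms $\|J\|_1$ and $\|J\|_\infty$ are entrywise.

The \emph{mean-field approximation} to $\log Z$ is the maximum over $x\in[-1,1]^n$ of
\[
\PM(x):=\frac12x^TJx+h\cdot x+\sum_iH\Big(Ber\Big(\frac{1+x_i}2\Big)\Big),
\]
and the \emph{mean-field iteration} is $x_{t+1}=\tanh(Jx_t+h)$.

A \emph{locally consistent} family $P$ consists of a distribution $P_i$ on $\{\pm1\}$ for each vertex, and a distribution $P_{ij}$ on $\{\pm1\}^2$ with marginals $P_i,P_j$ for each edge. The \emph{Bethe approximation} is the maximum over such families of
\[
\PB(P):=\sum_{i\sim j}\big(J_{ij}\E_{P_{ij}}[X_iX_j]+H(P_{ij})\big)+\sum_i\big(h_i\E_{P_i}[X_i]-(\deg(i)-1)H(P_i)\big).
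\]
\emph{Belief propagation} keeps a message $\nu_{i\to j}\in[-1,1]$ on each directed edge and iterates $\nu^{(t+1)}=\phi(\nu^{(t)})$, where
\begin{equation}\label{eqn:bp}
\phi(\nu)_{i\to j}:=\tanh\Big(h_i+\sum_{k\in\partial i\setminus j}\tanh^{-1}(\theta_{ik}\nu_{k\to i})\Big).
\end{equation}
Its estimate of the free energy is the \emph{dual Bethe free energy} $\PD(\nu):=\sum_iF_i(\nu)-\sum_{i\sim j}F_{ij}(\nu)$, where
\begin{align*}
F_i(\nu)&:=\log\sum_{\sigma=\pm1}e^{h_i\sigma}\prod_{j\in\partial i}\cosh(J_{ij})(1+\theta_{ij}\nu_{j\to i}\sigma),\\
F_{ij}(\nu)&:=\log\big[\cosh(J_{ij})(1+\theta_{ij}\nu_{i\to j}\nu_{j\to i})\big].
\end{align*}

\subsection{Our Results}

\begin{defn}
The model is \emph{ferromagnetic} if all entries of $J$ and $h$ are nonnegative.
\end{defn}

The next two statements strengthen Theorems 1.2 and 1.3 of \cite{Koehler}; we use the numbering of the arXiv version throughout. The second statement is the main result.

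\begin{theorem}\label{thm:mf}
In a ferromagnetic Ising model, let $x^*$ maximize $\PM$ and run the mean-field iteration from $x_0=\vec1$. Then for all $t\ge1$,
\[
0\le\PM(x^*)-\PM(x_t)\le\min\Big\{\frac{\|J\|_1}{2t},\Big(\frac{\|J\|_1}t\Big)^{4/3}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:bp}
In a ferromagnetic Ising model with $n_0$ non-isolated vertices, let $P^*$ maximize $\PB$ and run BP from $\nu^{(0)}=\vec1$. Then for all $t\ge0$,
\[
0\le\PB(P^*)-\PD(\nu^{(t)})\le\frac{n_0}{2(t+1)}.
\]
\end{theorem}

Since $n_0\le\min\{n,2m\}\le\sqrt{2mn}$, for every $t\ge1$ we have
\[
\frac{n_0}{2(t+1)}\le\sqrt{\frac{8mn(1+\|J\|_\infty)}t},
\]
and the right side is Koehler's bound. So Theorem~\ref{thm:bp} contains the original theorem in full. It also shows that $\lceil 1/(2\epsilon)\rceil$ rounds give error at most $\epsilon n$, however dense the graph and however strong the interactions. By Example~\ref{ex:path}, the constant $1/2$ cannot be lowered below $(\log2)/2$ for any $t$.

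\medskip
\textbf{Techniques: } We bound the error of an iterate $\nu$ directly by its \emph{residual} $\nu-\phi(\nu)$. The iterates decrease, so their residuals telescope, and we never need to know how far $\nu$ is from a fixed point. Let $\mu$ be a fixed point that attains the Bethe optimum. We integrate $\nabla\PD$ along three segments.
\begin{enumerate}
\item From $\mu$ to $|\mu|$, the value does not drop, by spin-flip symmetry.
\item From $|\mu|$ to $\nu^{(t)}$, it drops by at most a weighted sum of the residuals of $\nu^{(t)}$, because $\phi$ is concave on this segment.
\item From $\nu^{(t)}$ to $\nu^{(t+1)}$, it does not drop, because $\phi$ is monotone.
\end{enumerate}
Global optimality and the rate then come from the same inequality.

\subsection{Related Work}

Yedidia, Freeman and Weiss \cite{YFW} identified the fixed points of BP with the critical points of $\PB$. Convergence under weak interactions is studied in \cite{TJ,MK}. For ferromagnets in a strictly positive field, Dembo and Montanari \cite{DM} proved convergence at all temperatures. Their Lemma 4.3 combines concavity, in the form of the GHS inequality \cite{GHS}, with a telescoping sum. It bounds the error in the messages, and its constant diverges as the field vanishes.

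The closest work is \cite{Koehler}, which contains the only earlier proof of the main theorem that we know. (Chen and Vasal \cite{CV} adapt part of it to higher-order interactions, without a rate.) That proof first identifies the optimal fixed point, using an analysis of entropy-regularized couplings of two spins (Lemmas 3.3--3.5). To get a rate, it adds an external field, proves a version of the Dembo--Montanari estimate on the computation tree (Lemma 3.8), compares the two runs of BP along a path built one coordinate at a time (Lemma 3.7), and optimizes the added field. Our proof needs no coupling analysis, computation tree, added field or coordinatewise path.

We keep several ideas from \cite{Koehler}, and prove what we use. These are the formulas for the gradient of $\PD$ and the second derivatives of $\phi$, the use of messages with $\phi(\nu)\le\nu$ or $\phi(\nu)\ge\nu$, and the passage from $\mu$ to $|\mu|$, including the first case in the proof of Lemma~\ref{lem:signs}. Telescoping residuals is how \cite{Koehler} treats the mean-field iteration. The new steps that make it work for BP are the symmetry argument in Lemma~\ref{lem:signs}, the residual bound of Lemma~\ref{lem:residual}, and the per-vertex sum in Lemma~\ref{lem:sum}. The zero-residual case of Lemma~\ref{lem:residual} is essentially \cite[Lemma 3.3]{Koehler}.

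\section{Convergence of Mean-Field Iteration}

This section shows the method in the easier setting; Section~\ref{sec:bp} does not depend on it. The use of quartic growth to obtain the exponent $4/3$ comes from \cite[Section 2.2]{Koehler}, where it is credited to Vishesh Jain.

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
Since $\PM(|x|)\ge\PM(x)$, we may take $x^*\ge0$. The entropy has infinite slope at $\pm1$, so $x^*$ lies in $(-1,1)^n$ and is a zero of
\[
r(x):=-\nabla\PM(x)=\tanh^{-1}(x)-Jx-h.
\]
The update is monotone, so $x^*\le x_{t+1}\le x_t$. Fix $t\ge1$. On the segment from $x_{t+1}$ to $x_t$ we have $\tanh^{-1}(x)\ge Jx_t+h\ge Jx+h$, that is, $r\ge0$. Hence the error $\Delta_t:=\PM(x^*)-\PM(x_t)$ is nonincreasing in $t$.

Put $d:=x_t-x^*\ge0$ and $g(s):=\PM(x^*)-\PM(x^*+sd)$ for $s\in[0,1]$. Each coordinate of $r$ is convex on $[0,1)^n$, so $r(x^*+sd)\le s\,r(x_t)$. Therefore
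\[
\Delta_t=g(1)=\int_0^1\langle r(x^*+sd),d\rangle\,ds\le\tfrac12\|d\|_\infty\|r(x_t)\|_1.
\]
Optimality of $x^*$ gives $g'(0)=0$ and $g''(0)\ge0$. The series $\tanh^{-1}(z)=z+z^3/3+\cdots$ gives $g'''(0)\ge0$ and $g''''\ge2\|d\|_4^4$. By Taylor's theorem $\Delta_t\ge\|d\|_4^4/12$, so $\|d\|_\infty\le\min\{1,2\Delta_t^{1/4}\}$. It follows that
\[
\max\{2\Delta_t,\Delta_t^{3/4}\}\le\|r(x_t)\|_1.
\]
Finally, $r(x_t)=J(x_{t-1}-x_t)\ge0$, so the right sides sum over $t\ge1$ to at most $\|J\|_1$. The left side is nonincreasing in $t$, so it is at most $\|J\|_1/t$.
\end{proof}

\section{Convergence of Belief Propagation}\label{sec:bp}

We now prove Theorem~\ref{thm:bp}. After computing the gradient of $\PD$, we prove two comparison inequalities and apply them to the iterates.

\subsection{Background: Fixed Points and the Gradient}

The functional $\PB$ enters only through the following classical fact. A proof is included in Appendix~\ref{apdx:bethe}.

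\begin{fact}[\cite{YFW}]\label{fact:yfw}
In any Ising model, $\max_P\PB(P)=\max\{\PD(\mu):\phi(\mu)=\mu\}$.
\end{fact}

Since $1+a\sigma\propto e^{\sigma\tanh^{-1}(a)}$ as a function of $\sigma=\pm1$, definition \eqref{eqn:bp} says that
\begin{equation}\label{eqn:bp-product}
1+\phi(\nu)_{i\to j}\,\sigma\ \propto\ e^{h_i\sigma}\prod_{k\in\partial i\setminus j}(1+\theta_{ik}\nu_{k\to i}\sigma).
\end{equation}
Neither side involves $\nu_{j\to i}$. So, up to terms that do not involve $\nu_{j\to i}$, the value $\PD(\nu)$ equals $\log(1+\theta_{ij}\nu_{j\to i}\phi(\nu)_{i\to j})-\log(1+\theta_{ij}\nu_{j\to i}\nu_{i\to j})$. Writing $\partial_{j\to i}$ for the derivative in $\nu_{j\to i}$, we get
\begin{equation}\label{eqn:gradient}
\begin{gathered}
\partial_{j\to i}\PD(\nu)=D_{ij}\big(\nu_{j\to i},\,\nu_{i\to j},\,\phi(\nu)_{i\to j}\big),\\
D_{ij}(a,b,c):=\frac{\theta_{ij}c}{1+\theta_{ij}ac}-\frac{\theta_{ij}b}{1+\theta_{ij}ab}=\frac{\theta_{ij}(c-b)}{(1+\theta_{ij}ab)(1+\theta_{ij}ac)}.
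\end{gathered}
\end{equation}
On $[-1,1]^3$, the function $D_{ij}$ is nondecreasing in $c$, vanishes at $c=b$, and is odd: $D_{ij}(-a,-b,-c)=-D_{ij}(a,b,c)$.

\subsection{Optimization Landscape}

The functions $\tanh$ and $\tanh^{-1}$ are odd and increasing, and $\theta_{ij},h_i\ge0$. Hence, for messages of arbitrary signs,
\begin{equation}\label{eqn:order}
\nu\ge\nu'\ \Longrightarrow\ \phi(\nu)\ge\phi(\nu'),\qquad\qquad
\nu\ge-\nu'\ \Longrightarrow\ \phi(\nu)\ge-\phi(\nu').
\end{equation}
These two properties let us remove the signs from any fixed point.

\begin{lemma}\label{lem:signs}
If $\phi(\mu)=\mu$, then $|\mu|\le\phi(|\mu|)$ and $\PD(\mu)\le\PD(|\mu|)$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eqn:order} applied to $|\mu|\ge\pm\mu$. For the second, let $\gamma(s):=\max(\mu,0)+s\max(-\mu,0)$, which runs from $\gamma(-1)=\mu$ to $\gamma(1)=|\mu|$. Pairing $s$ with $-s$,
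\[
\PD(|\mu|)-\PD(\mu)=\sum_{\mu_{j\to i}<0}|\mu_{j\to i}|\int_0^1\Big[\partial_{j\to i}\PD(\gamma(s))+\partial_{j\to i}\PD(\gamma(-s))\Big]ds.
\]
Fix $j\to i$ with $\mu_{j\to i}<0$ and $s\in[0,1]$, and put $c_\pm:=\phi(\gamma(\pm s))_{i\to j}$. We show that the bracket is nonnegative.

If $\mu_{i\to j}\ge0$, then $\gamma(\pm s)_{i\to j}=\mu_{i\to j}$. Also $c_\pm\ge\phi(\mu)_{i\to j}=\mu_{i\to j}$, because $\gamma(\pm s)\ge\mu$. By \eqref{eqn:gradient}, both terms in the bracket are nonnegative.

If $\mu_{i\to j}<0$, put $a:=s|\mu_{j\to i}|$ and $b:=s|\mu_{i\to j}|$. The bracket is
\[
D_{ij}(a,b,c_+)+D_{ij}(-a,-b,c_-)=D_{ij}(a,b,c_+)-D_{ij}(a,b,-c_-).
\]
This is nonnegative, since $\gamma(s)\ge-\gamma(-s)$ and \eqref{eqn:order} give $c_+\ge-c_-$.
\end{proof}

The next lemma is a form of the GHS inequality for a star.\footnote{Lemma 3.1 of \cite{Koehler} asserts that the function $f$ below is concave in all directions. The restriction to nonnegative directions is needed: for $f(a_1,a_2)=(a_1+a_2)/(1+a_1a_2)$ we have $f(\frac14,\frac14)=\frac8{17}<\frac12=f(\frac12,0)=f(0,\frac12)$.}

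\begin{lemma}\label{lem:concave}
If $0\le\mu\le\nu$, then each coordinate of $\phi$ is concave on the segment from $\mu$ to $\nu$.
\end{lemma}

\begin{proof}
Write $\phi(\cdot)_{i\to j}$ as $f(a)=\tanh(h_i+\sum_k\tanh^{-1}a_k)$, where $a_k\in[0,1)$ is $\theta_{ik}$ times the message on $k\to i$. Since $f(a)\ge a_k\ge0$,
\[
\frac{\partial^2f}{\partial a_k\partial a_l}=\frac{2(1-f^2)(a_k\mathbf 1_{k=l}-f)}{(1-a_k^2)(1-a_l^2)}\le0\qquad\text{for all }k,l.
\]
So the second derivative of $f$ in any nonnegative direction is nonpositive.
\end{proof}

We can now bound a difference of free energies by a residual. This is the central step.

\begin{lemma}\label{lem:residual}
Suppose that $0\le\mu\le\nu$, $\mu\le\phi(\mu)$ and $\phi(\nu)\le\nu$. Then
\[
\PD(\mu)-\PD(\nu)\le\frac12\sum_i\sum_{j\in\partial i}\theta_{ij}\nu_{j\to i}\,(\nu-\phi(\nu))_{i\to j}.
\]
\end{lemma}

\begin{proof}
Let $\gamma(s):=(1-s)\mu+s\nu$ for $s\in[0,1]$. By Lemma~\ref{lem:concave},
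\[
\gamma(s)-\phi(\gamma(s))\le(1-s)(\mu-\phi(\mu))+s(\nu-\phi(\nu))\le s(\nu-\phi(\nu)).
\]
The right side is nonnegative, and the last denominator in \eqref{eqn:gradient} is at least $1$ for nonnegative messages. Hence
\[
-\partial_{j\to i}\PD(\gamma(s))\le s\,\theta_{ij}(\nu-\phi(\nu))_{i\to j}.
\]
Multiply by $(\nu-\mu)_{j\to i}\in[0,\nu_{j\to i}]$, sum over directed edges, and integrate over $s\in[0,1]$.
\end{proof}

\subsection{Rate of convergence}

Since $\phi$ is monotone and preserves nonnegativity, the iterates from $\nu^{(0)}=\vec1$ decrease to a fixed point $\nu^*\ge0$. The residuals on each directed edge therefore sum to at most $1$, which is already enough for the rate $m/(t+1)$. Keeping the weights in Lemma~\ref{lem:residual} gives a total of $1$ per vertex instead. The reason is that the messages leaving a vertex stay close to $1$ for as long as its total input is large.

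\begin{lemma}\label{lem:sum}
For every vertex $i$ and every $t\ge0$,
\[
R_i(t):=\sum_{k=0}^t\sum_{j\in\partial i}\theta_{ij}\nu^{(k)}_{j\to i}\big(\nu^{(k)}_{i\to j}-\nu^{(k+1)}_{i\to j}\big)\le1.
\]
\end{lemma}

\begin{proof}
Let $j$ and $l$ range over $\partial i$. Put $a_{j,k}:=\theta_{ij}\nu^{(k)}_{j\to i}$ for $k\le t$, and $a_{j,t+1}:=0$. These numbers lie in $[0,1)$ and are nonincreasing in $k$. For $x,y\ge0$, the addition formula gives $1-\tanh(x+y)\le(1-\tanh x)(1-\tanh y)$. So \eqref{eqn:bp} yields $1-\nu^{(k+1)}_{i\to j}\le\prod_{l\ne j}(1-a_{l,k})$ for $k\le t$. Summing by parts and using $\nu^{(0)}=\vec1$,
\begin{align*}
R_i(t)&=\sum_{k=0}^t\sum_j(a_{j,k}-a_{j,k+1})\big(1-\nu^{(k+1)}_{i\to j}\big)
\le\sum_{k=0}^t\sum_j(a_{j,k}-a_{j,k+1})\prod_{l\ne j}(1-a_{l,k})\\
&\le\sum_{k=0}^t\Big[\prod_j(1-a_{j,k+1})-\prod_j(1-a_{j,k})\Big]\le1.
\end{align*}
For the second inequality, expand $\prod_j\big[(1-a_{j,k})+(a_{j,k}-a_{j,k+1})\big]$ and drop the terms that contain two or more of the nonnegative differences. The last sum telescopes.
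\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Let $\Delta_t:=\PB(P^*)-\PD(\nu^{(t)})$. Every $\nu$ on the segment from $\nu^{(t+1)}$ to $\nu^{(t)}$ satisfies $\phi(\nu)\le\nu^{(t+1)}\le\nu$, so $\nabla\PD(\nu)\le0$ by \eqref{eqn:gradient}. Hence $\Delta_t$ is nonincreasing. Its limit is $\PB(P^*)-\PD(\nu^*)$, which is nonnegative by Fact~\ref{fact:yfw}. This proves $\Delta_t\ge0$.

Fact~\ref{fact:yfw} also provides a fixed point $\mu$ with $\PD(\mu)=\PB(P^*)$. By Lemma~\ref{lem:signs}, we have $\PB(P^*)\le\PD(|\mu|)$ and $|\mu|\le\phi(|\mu|)$. The latter gives $|\mu|\le\nu^{(k)}$ for all $k$, by induction and monotonicity. So Lemma~\ref{lem:residual} applies to $|\mu|$ and $\nu^{(k)}$, and
\[
(t+1)\Delta_t\le\sum_{k=0}^t\Delta_k\le\sum_{k=0}^t\big[\PD(|\mu|)-\PD(\nu^{(k)})\big]\le\frac12\sum_iR_i(t)\le\frac{n_0}2.
\]
The last step uses Lemma~\ref{lem:sum}, and $R_i(t)=0$ for isolated $i$.
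\end{proof}

\subsection{An Example}

\begin{example}\label{ex:path}
Fix $t\ge0$. Take the path on vertices $1,\dots,2t+2$, with $h=0$ and $\theta_{ij}=\theta\in(0,1)$ on every edge. Here $\nu^*=0$, so $\PB(P^*)=\PD(0)$. Zeros spread from the two ends at one edge per round, which gives
\[
\nu^{(t)}_{i\to i+1}=\theta^t\,\mathbf 1_{i\ge t+1},\qquad\nu^{(t)}_{i+1\to i}=\theta^t\,\mathbf 1_{i\le t+1}.
\]
Each vertex receives exactly one nonzero message, so $F_i(\nu^{(t)})=F_i(0)$. Only the middle edge carries two nonzero messages. The error after $t$ rounds is therefore $\log(1+\theta^{2t+1})$, which tends to $\log2$ as $\theta\to1$, while Theorem~\ref{thm:bp} bounds it by $1$. Disjoint copies give the same ratio for arbitrarily large $n$.
\end{example}

Thus $n/t$ is the right order for a bound that holds uniformly over models. The model in the example depends on $t$, and we do not determine the best rate for a fixed model as $t\to\infty$.

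\appendix

\section{Background: Proof of Fact~\ref{fact:yfw}}\label{apdx:bethe}

This is the standard calculation \cite{YFW,MM}, and it does not use the signs of $J$ or $h$. We show that every fixed point $\mu$ defines a locally consistent $P$ with $\PB(P)=\PD(\mu)$, and that every maximizer of $\PB$ arises in this way. A maximizer exists by compactness. Regrouping the entropies,
\begin{equation}\label{eqn:regrouped}
\PB(P)=\sum_i\E\big[h_iX_i-\log P_i(X_i)\big]+\sum_{i\sim j}\E\Big[J_{ij}X_iX_j-\log\frac{P_{ij}(X_i,X_j)}{P_i(X_i)P_j(X_j)}\Big].
\end{equation}

\paragraph{From a fixed point to a locally consistent family.}
Let $\phi(\mu)=\mu$, and put $M_{j\to i}(\sigma):=\cosh(J_{ij})(1+\theta_{ij}\mu_{j\to i}\sigma)$. Define the probability distributions
\begin{equation}\label{eqn:beliefs}
\begin{aligned}
P_i(\sigma)&:=e^{h_i\sigma-F_i(\mu)}\prod_{j\in\partial i}M_{j\to i}(\sigma),\\
P_{ij}(\sigma,\tau)&:=e^{J_{ij}\sigma\tau-F_{ij}(\mu)}\,\frac{1+\mu_{i\to j}\sigma}2\cdot\frac{1+\mu_{j\to i}\tau}2.
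\end{aligned}
\end{equation}
The first marginal of $P_{ij}$ is $\frac12e^{-F_{ij}(\mu)}(1+\mu_{i\to j}\sigma)M_{j\to i}(\sigma)$. By \eqref{eqn:bp-product} it is proportional to $P_i$, and hence equal to $P_i$. The same holds at $j$. So $P$ is locally consistent, and
\[
\frac{P_{ij}(\sigma,\tau)}{P_i(\sigma)P_j(\tau)}=\frac{e^{J_{ij}\sigma\tau+F_{ij}(\mu)}}{M_{j\to i}(\sigma)M_{i\to j}(\tau)}.
\]
Substitute this and the definition of $P_i$ into \eqref{eqn:regrouped}. The terms $\E\log M_{j\to i}(X_i)$ cancel, leaving $\PB(P)=\PD(\mu)$.

\paragraph{From a maximizer to a fixed point.}
Let $P$ maximize $\PB$. We first check that all its entries are positive. If $P_i$ is a point mass, then $P_{ij}=P_i\otimes P_j$ for all $j\in\partial i$. Move mass $\epsilon$ in $P_i$ to the other spin, keeping these edge distributions as products. This raises \eqref{eqn:regrouped} by $\epsilon\log(1/\epsilon)-O(\epsilon)$, a contradiction for small $\epsilon$. So every $P_i$ is positive. If some $P_{ij}$ has a zero entry, replacing it by $(1-\epsilon)P_{ij}+\epsilon P_i\otimes P_j$ gains $\Omega(\epsilon\log(1/\epsilon))-O(\epsilon)$, again a contradiction.

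We may therefore write $P_i(\sigma)\propto e^{y_i\sigma}$ and $P_{ij}(\sigma,\tau)\propto e^{K_{ij}\sigma\tau+\lambda_{i\to j}\sigma+\lambda_{j\to i}\tau}$. The moments $x_i=\E X_i$ and $c_{ij}=\E X_iX_j$ are free coordinates near $P$, with
\[
P_i(\sigma)=\tfrac12(1+x_i\sigma),\qquad P_{ij}(\sigma,\tau)=\tfrac14(1+x_i\sigma+x_j\tau+c_{ij}\sigma\tau).
\]
In these coordinates, $\partial H(P_i)/\partial x_i=-y_i$, $\partial H(P_{ij})/\partial x_i=-\lambda_{i\to j}$ and $\partial H(P_{ij})/\partial c_{ij}=-K_{ij}$. Stationarity of $\PB$ then reads
\[
K_{ij}=J_{ij},\qquad y_i=h_i+\sum_{j\in\partial i}(y_i-\lambda_{i\to j}).
\]
Put $\mu:=\tanh\lambda$. Summing $P_{ij}$ over $\tau$ gives $y_i-\lambda_{i\to j}=\tanh^{-1}(\theta_{ij}\mu_{j\to i})$. Hence
\[
\lambda_{i\to j}=h_i+\sum_{k\in\partial i\setminus j}\tanh^{-1}(\theta_{ik}\mu_{k\to i}).
\]
So $\phi(\mu)=\mu$, and $P$ is the family \eqref{eqn:beliefs} defined by $\mu$. \qed

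\end{document}
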